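# Split variational inequalities with an unknown nonlinear link: optimal query complexity in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study split and general variational inequalities whose nonlinear link $\psi:\mathbb R^d\to\mathbb R^m$ can be neither evaluated nor inverted. Only operator values and separating directions are observed. We assume that the link is Lipschitz and covering, that the operators are Lipschitz, and that the constraint set has an interior point. We construct an algorithm which, in fixed dimension, finds an $\varepsilon$-solution of a general variational inequality with a Minty solution in $O(\log^m(1/\varepsilon))$ queries. The same bound holds for a solvable split problem with one inverse strongly $\psi$-monotone operator and one pseudomonotone operator. We prove a matching lower bound for randomized algorithms, even for links arbitrarily close to the identity.

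## 1. Introduction

Split problems ask for a point which solves one problem while its image under a linking operator solves another. We begin by recalling the main models. The split feasibility problem of Censor and Elfving [4] is to find $x$ such that
$$x\in C\quad\text{and}\quad Ax\in Q,\tag{1}$$
where $C$ and $Q$ are closed convex sets and $A$ is linear. Byrne's CQ algorithm [3] solves (1) by applying $A$, $A^*$ and two projections. Censor, Gibali and Reich [5] replaced the two sets by solution sets of variational inequalities.

A nonlinear link $\psi$ appears in the general variational inequality of Noor [17], which is to find $x$ such that
$$\psi(x)\in C\quad\text{and}\quad\langle F(x),y-\psi(x)\rangle\ge0,\quad\forall y\in C.\tag{2}$$
We denote its solution set by $VI(C,F,\psi)$. Zhu and Zhu [20] considered the split problem of finding a point of
$$\Gamma=VI(C,f,\psi)\cap VI(C,g\circ\psi,\psi),\tag{3}$$
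where $f$ is inverse strongly $\psi$-monotone, $g$ is pseudomonotone and $\psi$ is strongly monotone. They proved the strong convergence of a method whose last step is
$$\psi(x_{n+1})=(1-\alpha_n)\psi(x_n)+\alpha_nu_n.\tag{4}$$

The set $\Gamma$ need not be convex, but it becomes convex in the variable $y=\psi(x)$. Step (4) exploits this by evaluating and inverting $\psi$. With that access, finite-dimensional problems can also be attacked by cutting planes. These reach accuracy $\varepsilon$ with logarithmic dependence on $1/\varepsilon$ for monotone problems [15, 16]. Cutting planes have been extended to pseudomonotone problems [11], and give a polynomial-time method under the Minty condition [1].

It is natural to ask whether the link has to be known, or whether its existence is enough. Methods for hidden monotone problems [8, 18] use the link or its derivative. For hidden convex minimization, gradient methods need no such access, but without a strong convexity assumption their bounds are polynomial in $1/\varepsilon$ [10]. Without any structure, finding an approximate zero of a Lipschitz field under Brouwer's boundary condition takes $\Theta(\varepsilon^{1-d})$ queries for fixed $d\ge2$ [6, 13]. The polylogarithmic bounds of [14, 19] rely on structure tied to known coordinate axes.

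If $\psi$ is unknown, a query reveals the direction of a cutting plane but not its position. In the variable $x$, the cut is an unknown curved hypersurface. We show that cutting planes can nevertheless be used, and we determine their cost. Let $\psi:\mathbb R^d\to\mathbb R^m$ be Lipschitz and covering (see Section 2). This includes all strongly monotone Lipschitz maps and all bi-Lipschitz homeomorphisms. With the dimensions and the problem constants fixed and known, we prove the following.

- From $O(\log^m(1/\varepsilon))$ arbitrary cuts that are valid for a common point, one obtains a certificate of stationarity (Theorem 3.4).
- The same number of queries solves (2) under the Minty condition, and solves (3) when $\Gamma\ne\emptyset$, provided that the operators are Lipschitz and $C$ has an interior point (Theorem 3.6 and Corollary 3.7).
- An $\varepsilon$-equilibrium of a Lipschitz system $\dot x=-F(x)$ can be found with $O(\log^d(1/\varepsilon))$ evaluations of $F$ whenever some equilibrium has a strongly convex local Lyapunov function with Lipschitz gradient. That function need not be known (Corollary 3.8).
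- The exponent $m$ is optimal for (2) and (3), even for randomized algorithms and strongly monotone links arbitrarily close to the identity (Theorem 3.10).

To our knowledge, no polylogarithmic bound was previously available for these problems. Our bounds count queries, and their constants grow rapidly with the dimension. Unlike [20], we require a Lipschitz link defined on a whole finite-dimensional space.

The proof works with the set of all links that are consistent with the answers. A convex combination of consistent links is again consistent. Consequently, two separated candidate solutions generate an additional degree of freedom in the value of the link, and there can be at most $m$ such degrees of freedom.

## 2. Preliminaries

All spaces are Euclidean, and $B(x,r)$ denotes a closed ball. An $r$-net of a set is a subset that comes within distance $r$ of each of its points. Recall the following notions.

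- $\psi:\mathbb R^d\to\mathbb R^d$ is *$\tau$-strongly monotone* if $\langle\psi(x)-\psi(x'),x-x'\rangle\ge\tau\|x-x'\|^2$ for all $x,x'$.
- $\psi:\mathbb R^d\to\mathbb R^m$ is *$\tau$-covering* if, for all $x$ and $y$, there is $x'$ with $\psi(x')=y$ and $\|x'-x\|\le\|y-\psi(x)\|/\tau$.
- $f$ is *$\varpi$-inverse strongly $\psi$-monotone* if $\langle f(x)-f(x'),\psi(x)-\psi(x')\rangle\ge\varpi\|f(x)-f(x')\|^2$ for all $x,x'$.
- $g$ is *pseudomonotone* if $\langle g(y'),y-y'\rangle\ge0$ implies $\langle g(y),y-y'\rangle\ge0$.

By the Minty–Browder theorem, a continuous $\tau$-strongly monotone map of $\mathbb R^d$ is onto, and hence $\tau$-covering.

Let $C\subset\mathbb R^m$ be closed and convex, and put $X=\psi^{-1}(C)$. For $F:X\to\mathbb R^m$ and $x\in X$, define
$$\operatorname{gap}_F(x)=\sup\{\langle F(x),\psi(x)-y\rangle:\ y\in C,\ \|y-\psi(x)\|\le1\}.$$
This number vanishes exactly on $VI(C,F,\psi)$. It equals $\|F(x)\|$ when $C=\mathbb R^m$.

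**Lemma 2.1** (Milyutin, see [7]). *Let $\chi$ be continuous and $\tau$-covering, and let $\varphi$ be $\ell$-Lipschitz with $\ell<\tau$. Then $\chi+\varphi$ is $(\tau-\ell)$-covering.*

**Lemma 2.2** (Kirszbraun). *An $\ell$-Lipschitz map from a subset of $\mathbb R^d$ into $\mathbb R^m$ has an $\ell$-Lipschitz extension to $\mathbb R^d$.*

**Lemma 2.3** (Baillon–Haddad, see [2]). *If $H:\mathbb R^m\to\mathbb R$ is convex and $\nabla H$ is $1$-Lipschitz, then $\langle\nabla H(y)-\nabla H(y'),y-y'\rangle\ge\|\nabla H(y)-\nabla H(y')\|^2$ for all $y,y'$.*

We also use the following consequence of expanding the square. If $\psi$ is $\tau$-strongly monotone and $L$-Lipschitz, then
$$\operatorname{Lip}\Big(I-\frac{\tau}{L^2}\psi\Big)\le1-\frac{\tau^2}{2L^2}.\tag{5}$$

## 3. Main results

We first consider an oracle which answers a query $x\in\mathbb R^d$ with a unit vector $n\in\mathbb R^m$. The answers may be chosen adversarially, subject to the following conditions.

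**(C1):** The unknown map $\psi:\mathbb R^d\to\mathbb R^m$ is $L$-Lipschitz and $\tau$-covering.

**(C2):** There is $x^*\in B(x_0,R)$ such that every query $x$ and its answer $n$ satisfy $\langle n,\psi(x)-\psi(x^*)\rangle\ge0$.

The *record* is the set of pairs $(x,n)$ obtained so far. Let $0<\eta\le\min\{1,R\}$. An *$\eta$-certificate* consists of recorded pairs $(z_i,n_i)$ and weights $\lambda_i\ge0$ with sum $1$ such that
$$\|z_i-z_j\|\le\eta\ \text{ for all }i,j,\qquad\Big\|\sum_i\lambda_in_i\Big\|\le\eta.\tag{6}$$
This notion is modelled on Goldstein stationarity [12] and on accuracy certificates [16]. It can be checked without knowing $\psi$.

Set
$$\theta_k=\frac{\tau}{2^{k+2}L}\ \ (0\le k\le m),\qquad\theta=\theta_m,\qquad\delta=\frac{\theta^3}{4000},\qquad\sigma=\frac{\theta_0\eta^2}{4d}.$$
Let $\mathcal L_k$ be the class of $1$-Lipschitz, $\theta_k$-covering maps $\mathbb R^d\to\mathbb R^m$. For $k<m$, Lemma 2.1 gives
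$$\xi,\chi\in\mathcal L_k,\quad0\le s\le\theta/4\quad\Longrightarrow\quad(1-s)\xi+s\chi\in\mathcal L_{k+1},\tag{7}$$
because $(1-s)\theta_k-s\ge\theta_k/2$. The candidate links are the members of
$$\mathcal K_k=\{\chi\in\mathcal L_k:\ \langle n,\chi(z)\rangle\ge\sigma\text{ for every recorded pair }(z,n)\}.$$
These classes shrink as the record grows.

**Algorithm 3.1.** Run $\mathrm{Clear}(0,x_0,2R)$, and stop as soon as the record contains an $\eta$-certificate. The procedure $\mathrm{Clear}(k,x,r)$ is as follows.

*Step 1.* If $k=m$ or $r<\sigma$, query $x$ and return.

*Step 2.* Choose a maximal $\delta r$-separated subset of $B(x,r)$, and extend it to a maximal $\delta r$-separated subset $\mathcal N$ of $B(x,2r)$. Run $\mathrm{Clear}(k+1,z,\delta r)$ for every $z\in\mathcal N$.

*Step 3.* Look for $z\in\mathcal N\cap B(x,r)$ such that $\|\xi(z)\|\le\delta r$ for some $\xi\in\mathcal K_k$. If there is none, return.

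*Step 4.* For one such $z$, run $\mathrm{Clear}(k,z,r/2)$ and return.

**Proposition 3.2.** *Assume (C1) and (C2). If the record contains no $\eta$-certificate, then some member of $\mathcal K_0$ has a zero in $B(x_0,2R)$.*

*Proof.* Let $\{\phi_v\}$ be the multilinear hat functions of the grid with spacing $\eta/(2\sqrt d)$. They form a partition of unity, and each support has diameter $\eta$.

Consider the answers recorded in the support of $\phi_v$. Their convex hull does not meet $B(0,\eta)$. Hence there is a unit vector $e_v$ with $\langle n,e_v\rangle\ge\eta$ for all these answers. Put $e=\sum_v\phi_ve_v$. Then $\|e(x)\|\le1$ everywhere, $\operatorname{Lip}(e)\le4d/\eta$, and $\langle n,e(z)\rangle\ge\eta$ for every recorded pair.

Define
$$\chi=\frac{\psi-\psi(x^*)}{2L}+\frac{\theta_0\eta}{4d}\,e.$$
The first term is $\frac12$-Lipschitz and $2\theta_0$-covering, and the second is $\theta_0$-Lipschitz. By Lemma 2.1, $\chi\in\mathcal L_0$. By (C2), $\chi\in\mathcal K_0$. Finally, $\|\chi(x^*)\|\le\theta_0\eta$, so $\chi$ has a zero within $\eta\le R$ of $x^*$. ∎

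Step 4 follows only one candidate, and the next proposition explains why this suffices. A *$k$-frame of size $a$ at $p$* is a pair of maps $\chi:\mathbb R^d\to\mathbb R^m$ and $\Phi:\mathbb R^d\to\mathbb R^{m\times k}$ such that
$$\chi(p)=0,\qquad\chi+\Phi t\in\mathcal K_k\ \ (\|t\|\le1),\qquad\|\Phi(p)t\|\ge a\|t\|\ \ (t\in\mathbb R^k).$$
A $0$-frame at $p$ is simply a member of $\mathcal K_0$ that vanishes at $p$. Since $\chi\pm\Phi t$ are $1$-Lipschitz for unit $t$, the map $\Phi t$ is $\|t\|$-Lipschitz for every $t$. A frame for the current record is also a frame for every earlier record.

**Proposition 3.3.** *When $\mathrm{Clear}(k,x,r)$ returns, there is no $k$-frame of size $10r$ at any point of $B(x,r)$.*

*Proof.* The recursion tree is finite, so we may assume the assertion for all calls made by the present one. Suppose that, on return, $(\chi,\Phi)$ is such a frame at $p\in B(x,r)$.

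Assume first that the call returns in Step 1. Then $x$ is recorded and $\|\chi(x)\|\le r$. If $r<\sigma$, this contradicts $\chi\in\mathcal K_k$. If $k=m$, then $\Phi(x)$ is a square matrix whose least singular value is at least $9r$. Thus $\chi(x)+\Phi(x)t=0$ for some $\|t\|\le1/9$, which contradicts $\chi+\Phi t\in\mathcal K_m$.

Otherwise, Step 3 finds some $z$ and $\xi$, since $\chi$ and a net point within $\delta r$ of $p$ are admissible. Put $A=\Phi(z)$. As $\|z-p\|\le2r$, we have $\|\chi(z)\|\le2r$ and $\|At\|\ge8r\|t\|$. By orthogonal projection, there is $t_0$ such that
$$w:=\chi(z)+At_0\perp\operatorname{range}A,\qquad\|t_0\|\le\tfrac14,\qquad\|w\|\le2r.$$
Write $\chi'=\chi+\Phi t_0$, so that $\chi'(z)=w$. We distinguish two cases.

*Case 1: $\|w\|\le\theta r/2$.* Since $\chi'$ is $\theta$-covering, it has a zero $p'\in B(z,r/2)$. Then $\|p'-p\|\le5r/2$, and
$$\big\|\tfrac34\Phi(p')t\big\|\ge\tfrac34\big(10r-\tfrac52r\big)\|t\|\ge5r\|t\|.$$
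Hence $(\chi',\frac34\Phi)$ is a $k$-frame of size $10(r/2)$ at $p'$. This contradicts the assertion for the call in Step 4.

*Case 2: $\|w\|>\theta r/2$.* We construct a $(k+1)$-frame for the record at the time of Step 3. Put $s=\theta^2/100$. For $(t,u)\in\mathbb R^k\times\mathbb R$, define
$$\tilde\chi=\xi+2s(\chi'-\xi),\qquad\tilde\Phi\,(t,u)=s\big[u(\chi'-\xi)+\tfrac12\Phi t\big].$$
If $\|(t,u)\|\le1$ and $s'=s(2+u)$, then
$$\tilde\chi+\tilde\Phi\,(t,u)=(1-s')\xi+s'\Big[\chi+\Phi\Big(t_0+\frac{t}{2(2+u)}\Big)\Big].$$
The map in brackets belongs to $\mathcal K_k$, and $0<s'\le\theta/4$. Convex combinations preserve the recorded inequalities. Therefore (7) gives $\tilde\chi+\tilde\Phi\,(t,u)\in\mathcal K_{k+1}$.

Since $w\perp\operatorname{range}A$ and $\|\xi(z)\|\le\delta r$, we obtain
$$\|\tilde\Phi(z)(t,u)\|\ge s\big(\|uw+\tfrac12At\|-|u|\delta r\big)\ge s\Big(\frac\theta2-\delta\Big)r\,\|(t,u)\|.$$
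Moreover, $\|\tilde\chi(z)\|\le\delta r+4sr\le5sr$. Thus $\tilde\chi$ has a zero $q$ with $\|q-z\|\le5sr/\theta=\theta r/20$. The map $\tilde\Phi\,(t,u)$ is $3s\|(t,u)\|$-Lipschitz, so the least singular value of $\tilde\Phi(q)$ is at least
$$s\Big(\frac\theta2-\delta-\frac{3\theta}{20}\Big)r\ge\frac{s\theta r}{4}=10\delta r.$$

Consequently, $(\tilde\chi,\tilde\Phi)$ is a $(k+1)$-frame of size $10\delta r$ at $q\in B(x,2r)$. Choose $z'\in\mathcal N$ with $q\in B(z',\delta r)$. This frame already existed when $\mathrm{Clear}(k+1,z',\delta r)$ returned, which is a contradiction. ∎

**Theorem 3.4.** *Algorithm 3.1 queries only points of $B(x_0,6R)$, and it makes at most*
$$\Big[1+(5/\delta)^d\big(1+\log_2(2R/\sigma)\big)\Big]^m\tag{8}$$
*queries. If (C1) and (C2) hold, it stops with an $\eta$-certificate. For fixed $d$, $m$, $L/\tau$ and $R$, the bound (8) is $O(\log^m(1/\eta))$ as $\eta\to0$.*

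*Proof.* By induction, $\mathrm{Clear}(k,x,r)$ queries only points of $B(x,3r)$. Indeed, $2r+3\delta r\le3r$ and $r+3r/2\le3r$.

A comparison of volumes gives $|\mathcal N|\le(5/\delta)^d$. A chain of calls linked by Step 4 executes Step 2 at most $J=1+\log_2(2R/\sigma)$ times. Let $T_k$ be the largest cost of a call with index $k$. Then $T_m=1$ and
$$T_k\le1+J(5/\delta)^dT_{k+1}.$$
This proves (8).

Suppose that the initial call returns without a certificate. By Proposition 3.2, there is a $0$-frame at a point of $B(x_0,2R)$. This contradicts Proposition 3.3. ∎

**Remark 3.5.** (i) Step 3 makes no queries. When $\psi$ is $\tau$-strongly monotone, it can be carried out by finitely many convex programs. Take $\theta_k=\theta=\tau^2/(8L^2)$ for all $k$, and replace every $\mathcal L_k$ by
$$\{\chi:\operatorname{Lip}(I-2\chi)\le1-2\theta\}.$$
This class is convex, so (7) holds. Its members are $1$-Lipschitz and $\theta$-strongly monotone. By (5), Proposition 3.2 remains valid with the factor $\tau/(2L^2)$ in place of $1/(2L)$. The other proofs are unchanged. By Lemma 2.2, the test for each $z$ in Step 3 becomes a second-order cone feasibility problem in the values of $\xi$ at $z$ and at the recorded points.

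(ii) Theorem 3.4 solves convex feasibility in unknown coordinates. Suppose that a closed convex set $C$ contains $B(\psi(x^*),\varepsilon)$, and that the oracle separates $\psi(x)$ from $C$ until a feasible point is queried. Every answer then satisfies $\langle n,\psi(x)-\psi(x^*)\rangle\ge\varepsilon$. Averaging over a certificate gives $\varepsilon\le(7R+1)L\eta$. For smaller $\eta$, the algorithm must therefore query a feasible point.

(iii) Covering cannot be replaced by the inequality $\|\psi(x)-\psi(x')\|\ge\tau\|x-x'\|$ alone. Take
$$\psi(x)=\big(x,-(2\varepsilon-\|x-x^*\|)_+\big)\in\mathbb R^{d+1},\qquad C=\{y:y_{d+1}\le-\varepsilon\}.$$
The oracle may return the last basis vector everywhere outside $B(x^*,\varepsilon)$. Finding a feasible point then takes $\Omega(\varepsilon^{-d})$ queries.

We now turn to problem (2). A query at $x\in X$ returns $F(x)$. A query at $x\notin X$ reports infeasibility and returns a unit vector $n$ with $\langle n,\psi(x)-y\rangle\ge0$ for all $y\in C$. Neither $\psi(x)$ nor $C$ is disclosed. In the next three results, the algorithm is given $x_0$ and the numerical constants in the hypotheses. The implied constants depend only on these numerical constants and on the dimensions.

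**Theorem 3.6.** *Suppose that (C1) holds and that some $x^*\in X\cap B(x_0,R)$ satisfies the following conditions:*

**(C3):** *$C$ contains a ball $B(c,\rho)$ with $\rho>0$ and $\|c-\psi(x^*)\|\le R$;*

**(C4):** *on $X\cap B(x_0,6R)$, the operator $F$ is $M$-Lipschitz, is bounded by $M$, and satisfies the Minty condition $\langle F(x),\psi(x)-\psi(x^*)\rangle\ge0$.*

*Then a point $z\in X\cap B(x_0,6R)$ with $\operatorname{gap}_F(z)\le\varepsilon$ can be found deterministically with $O(\log^m(1/\varepsilon))$ queries.*

*Proof.* Run Algorithm 3.1, using the separating vector outside $X$ and $F(x)/\|F(x)\|$ in $X$. If a zero of $F$ is queried, we are done. Otherwise (C2) holds, and we obtain a certificate (6).

Put $D=7LR+R+1$. If $y$ lies within $D$ of one of the points $\psi(z_i)$, then (6) yields
$$\sum_i\lambda_i\langle n_i,\psi(z_i)-y\rangle\le(D+L)\eta.\tag{9}$$
Let $\lambda$ be the total weight of the points $z_i$ that lie in $X$. For $y=c$, the inner products in (9) are at least $\rho$ when $z_i\notin X$, and at least $-D$ when $z_i\in X$. Hence
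$$\rho(1-\lambda)-D\lambda\le(D+L)\eta.$$
If $(D+L)\eta\le\rho/2$, it follows that $\lambda\ge\lambda_0:=\rho/(2\rho+2D)$.

Let $z$ be any point of the certificate that lies in $X$, and let $y\in C\cap B(\psi(z),1)$. The terms of (9) with $z_i\notin X$ are nonnegative. Thus some $z_i\in X$ satisfies $\langle n_i,\psi(z_i)-y\rangle\le(D+L)\eta/\lambda_0$. By (C4) and $\|z-z_i\|\le\eta$, we deduce
$$\langle F(z),\psi(z)-y\rangle\le M\Big(\frac{D+L}{\lambda_0}+L+1\Big)\eta.$$
It suffices to take $\eta$ equal to a small constant multiple of $\varepsilon$. ∎

For problem (3), a query at $x\in X$ returns $f(x)$ and $g(\psi(x))$.

**Corollary 3.7.** *Suppose that (C1) and (C3) hold with $x^*\in\Gamma\cap B(x_0,R)$. Let $f:X\to\mathbb R^m$ be $\varpi$-inverse strongly $\psi$-monotone, and let $g:C\to\mathbb R^m$ be pseudomonotone and $M$-Lipschitz. Assume that $f$ and $g\circ\psi$ are bounded by $M$ on $X\cap B(x_0,6R)$. Then $O(\log^m(1/\varepsilon))$ queries suffice to find $z\in X$ with*
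$$\operatorname{gap}_f(z)\le\varepsilon\quad\text{and}\quad\operatorname{gap}_{g\circ\psi}(z)\le\varepsilon.$$

*Proof.* We may assume $\varepsilon\le M$. Put $y^*=\psi(x^*)$, $\alpha=\varepsilon/(2M)$ and $F=g\circ\psi+\alpha f$. For $x\in X$, pseudomonotonicity gives $\langle g(\psi(x)),\psi(x)-y^*\rangle\ge0$. Therefore
$$\langle F(x),\psi(x)-y^*\rangle\ge\alpha\langle f(x^*),\psi(x)-y^*\rangle+\alpha\varpi\|f(x)-f(x^*)\|^2,\tag{10}$$
and both terms on the right are nonnegative. Since $f$ is $(L/\varpi)$-Lipschitz, (C4) holds for $F$ with a constant independent of $\varepsilon$.

With $D$ as above, Theorem 3.6 gives a point $z$ such that
$$\operatorname{gap}_F(z)\le\varepsilon':=\min\Big\{\frac\varepsilon2,\ \frac{\alpha\varepsilon}{2D},\ \frac{\alpha\varpi\varepsilon^2}{4D}\Big\}.$$
Then $\operatorname{gap}_{g\circ\psi}(z)\le\varepsilon'+\alpha M\le\varepsilon$.

Testing the gap at $\psi(z)+(y^*-\psi(z))/D$ shows that the left side of (10) at $z$ is at most $D\varepsilon'$. Let $y\in C\cap B(\psi(z),1)$. Since $\langle f(x^*),y^*-y\rangle\le0$, we obtain
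$$\langle f(z),\psi(z)-y\rangle\le\|f(z)-f(x^*)\|+\langle f(x^*),\psi(z)-y^*\rangle\le\sqrt{\frac{D\varepsilon'}{\alpha\varpi}}+\frac{D\varepsilon'}{\alpha}\le\varepsilon.$$
Finally, $\log(1/\varepsilon')=O(\log(1/\varepsilon))$. ∎

Because the link is never evaluated, it may be an auxiliary object that exists only near a solution.

**Corollary 3.8.** *Let $F:\mathbb R^d\to\mathbb R^d$ be $M$-Lipschitz and let $x^*\in B(x_0,R)$. Suppose that there is a $\tau$-strongly monotone, $L$-Lipschitz map $\psi:B(x^*,r_0)\to\mathbb R^d$ such that*
$$\psi(x^*)=0,\qquad\langle F(x),\psi(x)\rangle\ge0,\quad\forall x\in B(x^*,r_0).$$
*Then a point $z$ with $\|F(z)\|\le\varepsilon$ can be found with $O(\log^d(1/\varepsilon))$ evaluations of $F$.*

*Proof.* By (5) and Lemma 2.2, $\psi$ extends to a strongly monotone Lipschitz map of $\mathbb R^d$, with constants depending only on $\tau$ and $L$.

Run Algorithm 3.1 with these constants and the answers $F/\|F\|$ from every point of an $(r_0/7)$-net of $B(x_0,R)$. Use $r_0/7$ in place of $R$, and take $\eta=\min\{1/2,\,r_0/7,\,\varepsilon/(4M)\}$. Stop if a query has $\|F\|\le\varepsilon$. Each run obeys (8).

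A run started within $r_0/7$ of $x^*$ stays in $B(x^*,r_0)$, so it satisfies (C2). If we never stop, this run produces a certificate. Since $\|F(z_1)\|>\varepsilon$ and $\|F(z_i)-F(z_1)\|\le\varepsilon/4$, we have $\langle n_i,n_1\rangle\ge3/5$ for all $i$. This contradicts (6). ∎

**Remark 3.9.** (i) Let $V$ be a local Lyapunov function of $\dot x=-F(x)$ that is strongly convex, has a Lipschitz gradient and is minimal at $x^*$. Then Corollary 3.8 applies with $\psi=\nabla V$. No strict decrease of $V$ and no differentiability of $F$ is needed.

(ii) Hidden monotone games have fields of the form $F=D\varphi^{\mathsf T}(g\circ\varphi)$. Suppose that $D\varphi$ is Lipschitz, $D\varphi(x^*)$ is invertible, $g$ is Lipschitz and pseudomonotone, and $g(\varphi(x^*))=0$. Put $\psi=D\varphi^{-1}(\varphi-\varphi(x^*))$. Then $\langle F,\psi\rangle\ge0$, and $\psi-I$ has Lipschitz constant $O(r_0)$ on $B(x^*,r_0)$. The proof of Corollary 3.8 uses the Lipschitz property of $F$ only on this ball, so its conclusion holds without access to $\varphi$.

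Finally, we show that the exponent is optimal. The example forces $m$ nested binary searches, in the spirit of the lower bound for Tarski fixed points in [9].

**Theorem 3.10.** *Let $d=m\ge1$, $C=[-1,1]^m$ and $0<\gamma<1$. There is $c_m>0$ such that, for every sufficiently small $\varepsilon$, there exist a convex function $H$ and a random map $\psi$ with the following properties.*

*(i) $\operatorname{Lip}(\psi-I)\le\gamma$ and $\psi(C)=C$. The operator $g=\nabla H$ is monotone and $1$-Lipschitz, $f=g\circ\psi$ is $1$-inverse strongly $\psi$-monotone, and $\Gamma\ne\emptyset$.*

*(ii) With a suitable separation oracle, every randomized algorithm making at most $c_m\log^m(1/\varepsilon)$ queries finds $x\in C$ with $\operatorname{gap}_f(x)\le\varepsilon$ with probability less than $1/2$. This holds even if $H$ and $C$ are known.*

*Proof.* Let $\nu>0$ be small; implied constants depend only on $m$. Put
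$$w_j=\nu^{3(m+1-j)},\qquad\ell_j=w_j/\nu^2,\qquad a_j=(\nu w_1)^j\qquad(1\le j\le m+1).$$
Determine $\nu$ by $2\sqrt m\,\varepsilon=a_mw_1$. Then $\log(1/\nu)$ and $\log(1/\varepsilon)$ are comparable. We write $x_{>j}=(x_{j+1},\dots,x_m)$, and similarly $x_{\ge j}$.

*Step 1: the function.* Let $q_j$ be the convex $C^1$ function that vanishes on $(-\infty,w_j/2]$, with $q_j'$ affine on $[w_j/2,w_j]$ and equal to $1$ on $[w_j,\infty)$. Starting from $H_{m+1}=0$, define
$$t_j=|y_j|-H_{j+1}(y_{>j})/a_j,\qquad H_j(y_{\ge j})=H_{j+1}(y_{>j})+a_jq_j(t_j),$$
and put $H=H_1$. The function $(A,B)\mapsto B+a_jq_j(A-B/a_j)$ is convex and nondecreasing in both variables. Hence each $H_j$ is convex and nonnegative, with $H_j(0)=0$.

Since $q_j(t_j)$ vanishes near $y_j=0$, the function $H_j$ is differentiable, and
$$\nabla H_j=a_jq_j'(t_j)\operatorname{sign}(y_j)\,\mathbf e_j+(1-q_j'(t_j))\nabla H_{j+1},\tag{11}$$
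where $\mathbf e_j$ is the $j$th basis vector. By induction, $\|\nabla H_j\|\le a_j$. Thus $t_j$ is $2$-Lipschitz, and
$$\operatorname{Lip}(\nabla H_j)\le\operatorname{Lip}(\nabla H_{j+1})+8a_j/w_j.$$
It follows that $\operatorname{Lip}(\nabla H)\le8m\nu\le1$. Also, $q_j(t)\ge t-w_j$ gives
$$H(y)\ge H_j(y_{\ge j})\ge a_j(|y_j|-w_j).\tag{12}$$

*Step 2: the link.* Assign independent uniform values in $[0,w_j/\nu]$ to the knots of the grid $\ell_j\mathbb Z^{m-j}$. Let $h_j$ be their multilinear interpolant; in particular, $h_m$ is a random constant. All partial derivatives of $h_j$ are bounded by $\nu$. Put
$$u_j=x_j-h_j(x_{>j}).$$

Let $\beta:\mathbb R\to[0,1]$ be $4$-Lipschitz, equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $(-\frac12,\frac12)$. Let $\omega_j$ be the odd piecewise affine function with values $0,1,1,0$ at $0,w_j/2,2w_j,3w_j$, which vanishes on $[3w_j,\infty)$. Define $y=\psi(x)$, for $j=m,\dots,1$, by
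$$y_j=x_j-\beta(x_j)h_j(x_{>j})+\frac{\omega_j(u_j)}{a_j}\min\{H_{j+1}(y_{>j}),\sqrt m\,a_{j+1}\}.$$

Since $a_{j+1}/a_j\le\nu w_j$, downward induction shows that $y_j-x_j$ has supremum and Lipschitz constant $O(\nu)$. For small $\nu$, therefore, $\operatorname{Lip}(\psi-I)\le\gamma$ and $\psi$ is a bijection. Moreover, $y_j=x_j$ when $|x_j|\ge\frac12$, so $\psi(C)=C$. Lemma 2.3 and $\psi^{-1}(0)\in\Gamma$ now prove (i).

Outside $C$, let the oracle return $\operatorname{sign}(x_j)\mathbf e_j$ for the first $j$ with $|x_j|>1$. These answers are valid and do not depend on the random data, so we ignore such queries.

Let $x\in C$. Then $H_{j+1}(y_{>j})\le\sqrt m\,a_{j+1}$, and there are three possibilities.

- If $|u_j|\le w_j/2$, then $t_j\le|u_j|$.
- If $w_j/2\le|u_j|\le2w_j$, then $t_j=|u_j|$.
- If $|u_j|\ge2w_j$, then $|y_j|\ge2w_j$ and $t_j\ge w_j$.

In each case $y_j$ and $u_j$ have the same sign. Hence (11) yields
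$$f(x)=\sum_{j=1}^ma_j\operatorname{sign}(u_j)\,q_j'(|u_j|)\prod_{i<j}\big(1-q_i'(|u_i|)\big)\,\mathbf e_j.\tag{13}$$

Say that $x$ *reaches level $j$* if $|u_i|<2w_i$ for all $i<j$. If $x$ does not reach level $m+1$, then convexity and (12) give
$$\operatorname{gap}_f(x)\ge\frac{\langle\nabla H(y),y\rangle}{\sqrt m}\ge\frac{H(y)}{\sqrt m}\ge\frac{a_mw_1}{\sqrt m}=2\varepsilon.$$
Thus a successful output must reach level $m+1$.

*Step 3: counting queries.* Fix the random choices of the algorithm, and regard its output as one more query. We may assume that it makes $N\le\nu^{-1/2}$ queries. In this step, distances are taken in the maximum norm.

Call a query a *$j$-root* if it reaches level $j$ and its tail $x_{\ge j}$ is farther than $w_j/2$ from the tails of all earlier $j$-roots. Assign each query reaching level $j$ to the first $j$-root whose tail is within $w_j/2$ of its own. Let $N_j$ be the number of $j$-roots. For $j=m+1$ the tails are empty, so $N_{m+1}=1$ if the algorithm succeeds.

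Fix $j\le m$. A $j$-root has type *hit* if $|u_j|<3w_j$. Otherwise its type is the sign of $u_j$. Between a query and its root, $u_j$ changes by at most $w_j$. Hence a query assigned to a root of type $\pm$ satisfies $\pm u_j\ge2w_j$.

Condition on all $h_i$ with $i\ne j$. At each hit, disclose the values of $h_j$ at all knots within $2\ell_j$ of its tail $x_{>j}$. By (13), the types and these disclosed values determine every answer.

Call a hit *fresh* if its tail $x_{>j}$ is farther than $3\ell_j$ from those of all earlier hits. We claim that
$$\Pr(\text{at least }k\text{ fresh hits occur among the first }n\ j\text{-roots})\le3^n(6\cdot2^m\nu)^k.\tag{14}$$

To see this, fix one of the $3^n$ words of types. Simulate the run with the types read from this word, disclosing the true knot values at each declared hit. This simulation sees $h_j$ only through the disclosed values. At a declared fresh hit, none of the knots entering $h_j(x_{>j})$ has been disclosed, and one of them has weight at least $2^{-m}$. Thus the conditional probability that the declared hit is a true hit is at most
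$$\frac{6w_j}{2^{-m}w_j/\nu}=6\cdot2^m\nu.$$
The first $k$ declared fresh hits therefore exist and are all true with probability at most $(6\cdot2^m\nu)^k$. A union bound over the words proves (14).

Put $\Lambda=\frac12\log_3(1/\nu)$. Apply (14) with $n=\lfloor k\Lambda\rfloor$, and sum over $k\ge1$. With probability $1-O(\sqrt\nu)$, the number $N_j$ is at least $\Lambda$ times the number of fresh hits.

Every $(j+1)$-root is assigned to a hit at level $j$. Going back through earlier hits, we find a fresh hit whose tail $x_{>j}$ differs from that of this root by at most
$$w_j/2+3N\ell_j\le4\sqrt\nu\,w_{j+1}<w_{j+1}/4.$$
The tails of distinct $(j+1)$-roots are more than $w_{j+1}/2$ apart, so these roots lead to distinct fresh hits. Consequently, with probability $1-O(\sqrt\nu)$, we have $N_j\ge\Lambda N_{j+1}$ for every $j\le m$, and hence
$$N\ge N_1\ge\Lambda^mN_{m+1}.$$
An algorithm with $N<\Lambda^m$ therefore succeeds with probability $O(\sqrt\nu)$. Averaging over its random choices proves (ii). ∎

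**Corollary 3.11.** *For fixed $d\ge m\ge1$, the order $\log^m(1/\varepsilon)$ in Theorem 3.6 and Corollary 3.7 cannot be improved in general, even with randomization. The same is true of the order $\log^m(1/\eta)$ in Theorem 3.4.*

*Proof.* Take $\gamma=1/2$ in Theorem 3.10, and compose the link with the coordinate projection $\mathbb R^d\to\mathbb R^m$. The resulting instances satisfy the hypotheses of Theorem 3.6 and Corollary 3.7 with $x_0=0$, $R=\sqrt m$, $L=M=2$, $\tau=1/2$ and $\rho=\varpi=1$. By the proof of Theorem 3.6, a faster method for finding certificates would also solve these instances faster. ∎

## References

[1] I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432.

[2] H. H. Bauschke, P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

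[3] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Problems 18 (2002), 441–453.

[4] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[5] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012), 301–323.

[6] X. Chen, X. Deng, Matching algorithmic bounds for finding a Brouwer fixed point, J. ACM 55 (2008), no. 3.

[7] A. V. Dmitruk, A. A. Milyutin, N. P. Osmolovskii, Lyusternik's theorem and the theory of extrema, Russian Math. Surveys 35 (1980), no. 6, 11–51.

[8] R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, G. Gidel, Solving hidden monotone variational inequalities with surrogate losses, ICLR 2025.

[9] K. Etessami, C. Papadimitriou, A. Rubinstein, M. Yannakakis, Tarski's theorem, supermodular games, and the complexity of equilibria, ITCS 2020.

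[10] I. Fatkhullin, N. He, Y. Hu, Stochastic optimization under hidden convexity, arXiv:2401.00108.

[11] J.-L. Goffin, P. Marcotte, D. Zhu, An analytic center cutting plane method for pseudomonotone variational inequalities, Oper. Res. Lett. 20 (1997), 1–6.

[12] A. A. Goldstein, Optimization of Lipschitz continuous functions, Math. Program. 13 (1977), 14–22.

[13] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, J. Complexity 5 (1989), 379–416.

[14] A. Hollender, C. Lawrence, E. Segal-Halevi, Computing approximate roots of monotone functions, arXiv:2310.07333.

[15] H.-J. Lüthi, On the solution of variational inequalities by the ellipsoid method, Math. Oper. Res. 10 (1985), 515–522.

[16] A. Nemirovski, S. Onn, U. G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010), 52–78.

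[17] M. A. Noor, General variational inequalities, Appl. Math. Lett. 1 (1988), 119–122.

[18] I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, G. Piliouras, Exploiting hidden structures in non-convex games for convergence to Nash equilibrium, NeurIPS 2023.

[19] S. Shellman, K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem, J. Complexity 19 (2003), 799–834.

[20] L. J. Zhu, Z. Zhu, Filomat 36:12 (2022), 3941–3953.
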